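# How Truthful Can Resilient Distributed Optimisation Be? A Tight Bound for Smooth Strongly Convex Costs and a Fixed Fraction of Faulty Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payments protect a distributed optimisation algorithm from selfish agents, and outlier filtering protects it from faulty ones. This work determines how far the two can be combined. Consider $N$ risk-neutral agents with $\mu$-strongly convex, $L$-smooth costs on $\mathbb R^n$, $n\ge2$. Suppose that a fixed fraction of them, at most one third, may be faulty, and that the error must stay within a fixed factor $C\ge\sqrt2$ of the disagreement among the others. Over all randomised mechanisms with payments, the least worst-case gain from misreporting is of order $(L-\mu)^2\sigma^2/(LN)$ on profiles whose minimisers lie in a ball of radius $\sigma$. A one-round mechanism attains this order. For $N\ge3$, exact truthfulness is compatible with tolerating one faulty agent if and only if the decision is scalar or $L=\mu$.

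## 1. Introduction

An agent in a distributed optimisation algorithm can follow every instruction while using a false cost function. Sundaram and Gharesifard (2019) show that one such agent can steer standard consensus-based methods to an arbitrary point. Two remedies have been developed, each for a different kind of agent.

The first limits the influence of outliers. It includes the algorithms of Su and Vaidya (2015), Gupta and Vaidya (2020), Karimireddy et al. (2022) and Allouah et al. (2023). Their error is controlled by the disagreement among the regular agents, whatever the faulty agents send. They do not give a selfish agent a reason to be honest.

The second uses payments. Parkes and Shneidman (2004) and Tanaka et al. (2017) distribute the Vickrey-Clarke-Groves (VCG) mechanism, while Chakarov et al. (2024) and Chen and Wang (2026) price gradient manipulation in learning. Zhong and Angeli (2025) propose payments as a route to resilience. They combine VCG with a gradient filter and obtain asymptotic incentive compatibility, assuming that malicious agents put their own payoff first. An agent that ignores its payoff can still report one false convex function throughout and control the outcome. This leaves a basic question: can a mechanism withstand such agents and still make the incentive to lie vanish for the others?

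The classical impossibility theorems do not answer it. Roberts (1979), Mishra and Sen (2012) and Carbajal et al. (2013) allow payments, but treat deterministic, exactly truthful rules, on finite outcome sets or on domains containing non-convex costs. Zhou (1991) and Dutta et al. (2002) treat convex preferences without payments. The closest works also exclude payments. Border and Jordan (1983) show that non-separable quadratic preferences destroy the truthfulness of median rules, and El-Mhamdi et al. (2023) measure the manipulability of the geometric median.

We answer the question for $\mu$-strongly convex, $L$-smooth costs on $\mathbb R^n$ and risk-neutral agents with quasi-linear payoffs. Let $k$ be the number of faults to be tolerated, and let the agents' minimisers lie in a ball of radius $\sigma$. The contributions are the following.

1. Let $n\ge2$, let $k$ be a fixed fraction of $N$ no larger than one third, and fix a resilience constant $C\ge\sqrt2$. The least achievable worst-case gain from lying is
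$$\Theta\Big(\frac{(L-\mu)^2}{L}\cdot\frac{\sigma^2}{N}\Big).$$
The implied constants depend only on the fraction and on $C$ (Theorem 4). The lower bound allows any measurable payments and randomisation.
2. For $n\ge2$, $L>\mu$ and every $1\le k<N/2$, the gain is bounded away from zero. This holds whether disagreement is measured by minimisers (Theorem 2) or by gradients (Theorem 3). These bounds lose a power of $k/N$, and we do not claim that they are tight when $k=o(N)$.
3. For $N\ge3$, an exactly truthful mechanism can tolerate one fault if and only if $n=1$ or $L=\mu$. Otherwise its worst-case expected error under one fault is unbounded (Theorem 5).

The lower bounds rest on two observations. First, payments cancel from the average gain of an agent that rotates its private linear term. Summed over the agents, these gains equal a combination of the curl and the divergence of one vector field. Second, resilience forces this field to circulate around a loop, in a continuous version of Condorcet's paradox. The cancellation of payments comes from cyclic monotonicity (Rochet, 1987) and its interpretation through undetectable deviations (Rahman, 2024).

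## 2. Problem Formulation

### 2.1 Basic notation and notions

The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. We identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^n$. For a planar field $Y$, write $\operatorname{curl}Y=\partial_1Y_2-\partial_2Y_1$. Let $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$, so that $Q_\omega=I\cos\omega+J\sin\omega$ is the rotation by $\omega$. The letter $c$ denotes a positive absolute constant.

### 2.2 Problem setup

Agents $1,\dots,N$ must choose a common decision $x\in\mathbb R^n$. Agent $i$ has a private cost $f_i$, and the nominal goal is to minimise $\sum_if_i$.

**Assumption 1.** Costs and reports belong to the class $\mathcal V$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu\le L$ are known.

Put
$$\gamma=\frac{L+\mu}2,\qquad \delta=\frac{L-\mu}{L+\mu},\qquad \Lambda=\gamma\delta^2=\frac{(L-\mu)^2}{2(L+\mu)}.$$
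A function $f$ is in $\mathcal V$ exactly when $\nabla f(x)-\gamma x$ is $\gamma\delta$-Lipschitz. The *spread* of a profile is the radius of the smallest ball containing its $N$ minimisers.

A mechanism $\Gamma$ maps reports $v\in\mathcal V^N$ to a random outcome $o(v)$ and random payments $p_i(v)$. The payoff of agent $i$ is
$$u_i(f_i;v)=-\mathbb E\big[f_i(o(v))+p_i(v)\big].$$

**Assumption 2.** Outcomes have finite second moments and payments have finite means. Expected outcomes and payoffs are Borel functions along finite-dimensional affine families of costs.

Both assumptions are in force throughout. No budget or participation constraint is imposed.

**Remark 1.** A distributed protocol defines a mechanism by letting each agent run its prescribed program with $v_i$ as input. The lower bounds therefore hold for any graph, number of rounds or filter. They use only the simplest deviations of Zhong and Angeli (2025), which are time-invariant and sequence-independent.

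### 2.3 Truthfulness and resilience

**Definition 1 (Gain).** The gain of agent $i$ at $f$ is
$$G_i(f)=\sup_{v_i\in\mathcal V}u_i(f_i;v_i,f_{-i})-u_i(f_i;f).$$
Let $\varepsilon_\Gamma(\sigma)$ be the supremum of $G_i(f)$ over all agents and all profiles of spread at most $\sigma$. The mechanism is *truthful* if every gain is zero.

**Definition 2 (Resilience).** Let $1\le k<N/2$ and $C\ge1$. A mechanism is *$(k,C)$-resilient* if, for all $z\in\mathbb R^n$ and $r\ge0$,
$$\mathbb E\|o(v)-z\|^2\le C^2r^2\tag{1}$$
whenever at least $N-k$ reports have minimisers within distance $r$ of $z$.

**Definition 3 (Weak Resilience).** A mechanism is *weakly $(k,C)$-resilient* if (1) holds whenever at least $N-k$ reports satisfy
$$\sup_x\|\nabla v_i(x)-\gamma(x-z)\|\le\gamma r.\tag{2}$$

A report satisfying (2) has its minimiser within $r$ of $z$, so resilience implies weak resilience. The weak notion covers the usual guarantee in robust learning, where the regular agents' average gradient at the output is bounded by a multiple of their uniform gradient dissimilarity. Both definitions tie the error to the actual disagreement $r$, rather than to a bound fixed in advance.

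## 3. Resilient Mechanism Design

### 3.1 A trimmed mean with quadratic payments

Let $k\ge1$ and $M=N-2k-1\ge1$. The *trimmed mean* of a list of points is computed coordinatewise, by deleting the $k$ largest and the $k$ smallest values and averaging the rest (Yin et al., 2018).

**Mechanism 1.**

1. Each agent $i$ sends the minimiser $a_i$ of its cost.
2. The outcome $o$ is the trimmed mean of $a_1,\dots,a_N$.
3. Let $o_{-i}$ be the trimmed mean of the other $N-1$ points. Agent $i$ pays $p_i=\frac{\gamma M}2\|o-o_{-i}\|^2$.

The mechanism does not use $\sigma$. It has one simultaneous round, so time-varying manipulation is unavailable. The dimension-free robustness of the trimmed mean is known (Allouah et al., 2023), and we include a proof of the form needed here.

**Theorem 1.** Mechanism 1 is $(k,C_0)$-resilient with $C_0^2=(N-k)/(N-2k)$. At every profile,
$$G_i(f)\le\frac{\Lambda\|o-a_i\|^2}{2M}.\tag{3}$$
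In particular, $\varepsilon_\Gamma(\sigma)\le(1+C_0)^2\Lambda\sigma^2/(2M)$.

**Proof.** Take $z=0$ and fix $N-k$ agents with $\|a_j\|\le r$. In one coordinate, let $s_1\le\dots\le s_{N-k}$ be their values and $t_1\le\dots\le t_N$ all the values. For $k<l\le N-k$ we have $s_{l-k}\le t_l\le s_l$, and hence $t_l^2\le(s_l)_+^2+(s_{l-k})_-^2$. The square of this coordinate of $o$ is therefore at most $\sum_ls_l^2/(N-2k)$. Summing over coordinates proves resilience.

Now fix $i$. In one coordinate, let $b_1\le\dots\le b_{N-1}$ be the other agents' values. In that coordinate, $(M+1)o-Mo_{-i}$ is the projection of agent $i$'s value onto $[b_k,b_{N-k}]$. Thus the outcomes available to $i$ form a box $B$, and the truthful outcome minimises $\|x-a_i\|^2+M\|x-o_{-i}\|^2$ on $B$. For $o'\in B$,
$$\big[(o-a_i)+M(o-o_{-i})\big]\cdot(o'-o)\ge0.$$
Since $\nabla f_i(a_i)=0$, we also have $\|\nabla f_i(o)-\gamma(o-a_i)\|\le\gamma\delta\|o-a_i\|$. The total cost $F(x)=f_i(x)+\frac{\gamma M}2\|x-o_{-i}\|^2$ is $\gamma M$-strongly convex, so
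$$F(o')-F(o)\ge-\gamma\delta\|o-a_i\|\,\|o'-o\|+\frac{\gamma M}2\|o'-o\|^2\ge-\frac{\Lambda\|o-a_i\|^2}{2M}.$$
This is (3). At spread at most $\sigma$, resilience gives $\|o-a_i\|\le(1+C_0)\sigma$. $\square$

### 3.2 Manipulations from which payments cancel

We first record the standard two-point monotonicity inequality.

**Lemma 1.** Let $v,v'$ differ only in agent $i$, and let $G_i(v),G_i(v')\le\varepsilon$. With $D=v_i'-v_i$,
$$\mathbb E D(o(v'))-\mathbb E D(o(v))\le2\varepsilon .$$

**Proof.** Add the bound on the gain of type $v_i$ from reporting $v_i'$ to the bound on the gain of type $v_i'$ from reporting $v_i$. $\square$

Let $n\ge2$. Fix costs $f_i^0\in\mathcal V$ and give each agent a private *tilt* $\theta_i\in\mathbb R^2$:
$$f_i^{\theta_i}(x)=f_i^0(x)-\gamma\,\theta_i\cdot x.$$
For $\theta=(\theta_1,\dots,\theta_N)$, let $y(\theta)$ be the first two coordinates of the expected outcome, and let $U_i(\theta)$ be the truthful payoff. Given a rectangle $R\subset\mathbb R^2$ and $\eta>0$, define
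$$\Theta_\tau=\{\theta:\|\theta_i-\tau\|\le\eta\text{ for all }i\},\qquad\Theta=\bigcup_{\tau\in R}\Theta_\tau .$$
Let $\xi_1,\dots,\xi_N$ be independent with density
$$\rho(\xi)=\frac2{\pi\eta^2}\Big(1-\frac{\|\xi\|^2}{\eta^2}\Big)_+,$$
and set $Y(\tau)=\mathbb E\,y(\tau+\xi_1,\dots,\tau+\xi_N)$.

**Definition 4 (Rotation Strategy).** Given $\tau$ and $\omega$, an agent with tilt $\tau+\xi_i$ reports the tilt $\tau+Q_{-\omega}\xi_i$.

Let $\mathbb E_i$ denote expectation when $\xi_i$ is uniform on the disc of radius $\eta$ and the other $\xi_j$ keep the density $\rho$. Let $\Delta_i(\tau)$ be the $\mathbb E_i$-average of the change in agent $i$'s payoff when it alone uses the rotation strategy.

**Lemma 2.** Suppose that $y$ and all the $G_i$ are bounded on $\Theta$. Then $Y$ is $C^1$ on $R$ and, whatever the payments,
$$\sum_{i=1}^N\Delta_i(\tau)=\frac{\gamma\eta^2}4\Big[\sin\omega\,\operatorname{curl}Y(\tau)-(1-\cos\omega)\operatorname{div}Y(\tau)\Big].\tag{4}$$

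**Proof.** Let $\theta,\theta'\in\Theta_\tau$ differ only in agent $i$. The change in payoff when type $\theta_i$ reports $\theta_i'$ is
$$U_i(\theta')-U_i(\theta)+\gamma(\theta_i-\theta_i')\cdot y(\theta').\tag{5}$$
It is bounded above, also when $\theta$ and $\theta'$ are exchanged. Hence $U_i(\theta')-U_i(\theta)$ is uniformly bounded, and the averages below exist.

Fix the other tilts and average (5) over the disc. Rotation preserves the uniform law, so the first two terms cancel. Using the reported tilt as the integration variable, and then averaging over the other tilts, gives
$$\Delta_i(\tau)=\gamma\,\mathbb E_i\big[y\cdot(Q_\omega\xi_i-\xi_i)\big]
=\gamma\sin\omega\,\mathbb E_i[y\cdot J\xi_i]-\gamma(1-\cos\omega)\,\mathbb E_i[y\cdot\xi_i],\tag{6}$$
where $y$ is evaluated at $(\tau+\xi_1,\dots,\tau+\xi_N)$.

Extend $y$ by zero outside $\Theta$. Then $Y(\tau)=\int y(\theta)\prod_j\rho(\theta_j-\tau)\,d\theta$ is $C^1$, because $y$ is bounded and the kernel has an integrable weak gradient. Moreover, $-\nabla\rho(\xi)$ equals $4\xi/\eta^2$ times the uniform density on the disc. Therefore
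$$\partial_bY_a(\tau)=\frac4{\eta^2}\sum_i\mathbb E_i[y_a\,\xi_{i,b}],\qquad a,b\in\{1,2\}.$$
Summing (6) over $i$ proves (4). $\square$

Truthfulness concerns one agent moving alone, whereas resilience describes what happens when most agents move together. Identity (4) links the two.

## 4. Properties Analysis

### 4.1 A loop on which almost all agents agree

Let $n\ge2$ and $L>\mu$. Divide the agents into $m=\lceil N/k\rceil$ blocks of size at most $k$, and let $j(i)$ be the block of agent $i$. Choose $0<d\le\delta/2$ and $w>0$, and put
$$h=dw^2/8,\qquad R=[0,mw]\times[0,w].$$

Let $S(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Then $0\le S'\le2$, and $S'$ is $4$-Lipschitz. Define
$$b_j(t)=S(t/w-j+1),\qquad \bar b=\frac1m\sum_{j=1}^mb_j,$$
$$\psi_j(x)=h\Big[\big(1-S(x_2/w)\big)b_j(x_1)+S(x_2/w)\,\bar b(x_1)\Big].$$
Along the bottom of $R$, the functions $\psi_j$ rise by $h$ one after another. Along the top, they rise together.

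Each first partial derivative of $\psi_j$ is at most $2h/w$ in absolute value, and each second partial derivative is at most $4h/w^2$ almost everywhere. Thus $\|\nabla\psi_j\|\le dw/2$, and $\nabla\psi_j$ is $d$-Lipschitz. From now on we use the costs
$$f_i^{\theta_i}(x)=\gamma\Big(\tfrac12\|x\|^2+\psi_{j(i)}(x)-\theta_i\cdot x\Big)\in\mathcal V.\tag{7}$$
The minimiser of (7) solves $x+\nabla\psi_{j(i)}(x)=\theta_i$. It is a $2$-Lipschitz function of $\theta_i$, since $d\le\frac12$. For $\theta\in\Theta_\tau$, every report satisfies (2) with
$$z=\tau,\qquad r=dw/2+\eta.\tag{8}$$

**Lemma 3.** There is a continuous map $z:\partial R\to\partial R$, with $\|z(\tau)-\tau\|\le dw/2$, such that $f_i^\tau$ is minimised at $z(\tau)$ for all agents outside at most one block. With counterclockwise orientation and outward normal $\nu$,
$$\oint_{\partial R}z\cdot d\tau=h,\qquad\oint_{\partial R}z\cdot\nu\,ds=2|R|.\tag{9}$$

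**Proof.** On the vertical sides, every $\nabla\psi_j$ vanishes. On the bottom, $\nabla\psi_j=(hb_j'(x_1),0)$, which is nonzero for at most one $j$. Set $z(\tau)=\tau$ on these three sides.

On the top, $\nabla\psi_j=(h\bar b'(x_1),0)$ for every $j$. The map $t\mapsto t+h\bar b'(t)$ is an increasing bijection of $[0,mw]$. Set $z(\tau)=(t,w)$, where $t+h\bar b'(t)=\tau_1$.

The field $\tau\mapsto\tau$ has circulation $0$ and flux $2|R|$. The difference $z-\tau$ is tangential and supported on the top, which is traversed from right to left. It contributes no flux, and its circulation is
$$\int_0^{mw}h\bar b'(t)\big(1+h\bar b''(t)\big)\,dt=h.\qquad\square$$

**Lemma 4.** Suppose that $y$ and all the $G_i$ are bounded on $\Theta$, and that
$$\|y(\theta)-z(\tau)\|\le\frac{dw}{48m}\qquad\text{for all }\tau\in\partial R,\ \theta\in\Theta_\tau.\tag{10}$$
Then, for some angle $\omega$, some $\tau\in R$ and some agent $i$,
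$$\sup_\Theta G_i\ \ge\ \Delta_i(\tau)\ \ge\ 2^{-14}\,\frac{\gamma\eta^2d^2}{m^2N}.\tag{11}$$

**Proof.** The bound (10) also holds with $Y(\tau)$ in place of $y(\theta)$. The perimeter of $R$ is at most $3mw$, so replacing $z$ by $Y$ changes each integral in (9) by at most $h/2$. Green's theorem gives
$$\int_R\operatorname{curl}Y\ge h/2,\qquad\int_R\operatorname{div}Y\le3|R|.$$
Let $q=h/|R|=d/(8m)$ and choose $\omega\in(0,\pi/2)$ with $\sin\omega=q/12$. Using (4) and $1-\cos\omega\le\sin^2\omega$,
$$\frac1{|R|}\int_R\sum_i\Delta_i\ \ge\ \frac{\gamma\eta^2}4\Big(\frac{q^2}{24}-\frac{q^2}{48}\Big)=\frac{\gamma\eta^2d^2}{12288\,m^2}.$$
Some $\tau$ and $i$ attain at least the average. $\square$

### 4.2 Resilient mechanisms

**Theorem 2.** Let $n\ge2$, $L>\mu$, $1\le k<N/2$ and $m=\lceil N/k\rceil$. Every $(k,C)$-resilient mechanism satisfies, for every $\sigma>0$,
$$\varepsilon_\Gamma(\sigma)\ge\frac c{C^2m^4}\cdot\frac{\Lambda\sigma^2}N.\tag{12}$$
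If $\varepsilon_\Gamma(\sigma)<\infty$, there are also a product distribution on profiles of spread at most $\sigma$, an agent $i$, and a misreporting rule with the following properties. The rule depends only on $f_i$ and preserves its distribution. For a set of costs $f_i$ of positive probability, its expected gain over the other agents' costs is at least the right side of (12).

**Proof.** Assume $\varepsilon_\Gamma(\sigma)<\infty$, and take
$$d=\delta/2,\qquad w=\sigma/d,\qquad\eta=\frac\sigma{96Cm}.$$
By (8), all profiles in $\Theta$ have spread at most $\sigma$. Hence the gains are bounded there, and resilience bounds $y$.

For $\tau\in\partial R$ and $\theta\in\Theta_\tau$, Lemma 3 places at least $N-k$ minimisers within $2\eta$ of $z(\tau)$. Thus $\|y(\theta)-z(\tau)\|\le2C\eta=dw/(48m)$, and Lemma 4 gives (12).

For the second claim, take $\tau$, $\omega$ and $i$ from Lemma 4, and draw the tilts independently with density $\rho(\cdot-\tau)$. The rotation strategy preserves this law. Its expected gain given $\xi_i$ has average $\Delta_i(\tau)$ over the disc, so it is at least $\Delta_i(\tau)$ on a set of positive area. That set has positive probability under $\rho$. $\square$

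The manipulating agent therefore needs to know only the distribution of the other costs. Its strategy also leaves the joint law of the reports unchanged, so no statistical test on the reports can detect it.

**Remark 2.** After halving $\eta$, the same proof allows an additional root-mean-square error of $\sigma/(96m)$ in Definition 2. For fixed $N$, an iterative mechanism that is resilient up to a uniformly vanishing tolerance therefore cannot have vanishing gains. The proof uses only minimisers in a region of diameter $O(m\sigma/\delta)$, which may be translated anywhere. For small $\sigma$, it applies equally to a bounded open convex decision set, as in Zhong and Angeli (2025).

### 4.3 Weakly resilient mechanisms

The agreeing agents in Lemma 3 have different gradients away from $z(\tau)$, so weak resilience does not give (10) directly. Approximate truthfulness closes this gap.

**Theorem 3.** Let $n\ge2$, $L>\mu$, $1\le k<N/2$ and $m=\lceil N/k\rceil$. Every weakly $(k,C)$-resilient mechanism satisfies, for every $\sigma>0$,
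$$\varepsilon_\Gamma(\sigma)\ge\frac c{C^8m^{10}}\cdot\frac{\Lambda\sigma^2}N.$$

**Proof.** Write $\varepsilon=\varepsilon_\Gamma(\sigma)$ and take
$$d=\frac\delta{180000\,C^3m^3},\qquad w=\frac\sigma{2d},\qquad\eta=\frac\sigma{600\,Cm}.$$
If $\varepsilon>\gamma\eta\sigma/(600mN)$, the claim already holds, because $\Lambda\le\gamma$. Assume otherwise. By (8) and weak resilience, profiles in $\Theta$ have spread at most $\sigma$ and $y$ is bounded there. It remains to verify (10).

Fix $\tau\in\partial R$, $z=z(\tau)$, $\theta\in\Theta_\tau$ and a unit vector $e\in\mathbb R^2$. Define
$$H_j(x)=\psi_j(x)-\psi_j(z)-\nabla\psi_j(z)\cdot(x-z),$$
$$g_i(x)=f_i^{\theta_i}(x)-\gamma\big(H_{j(i)}(x)-\eta\,e\cdot x\big).$$
Each $g_i$ is quadratic with Hessian $\gamma I$. For the agreeing agents of Lemma 3, its minimiser is $z+\theta_i-\tau-\eta e$. Weak resilience therefore gives
$$\|\mathbb E\,o(g)-z\|\le2C\eta.\tag{13}$$

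Replace $g_i$ by $f_i^{\theta_i}$, one agent at a time and one block after another. Every report involved satisfies (2) with centre $z$ and radius $dw+2\eta\le\sigma$. So each intermediate profile has spread at most $\sigma$ and satisfies $\mathbb E\|o-z\|^2\le C^2\sigma^2$. Since $|H_j(x)|\le\frac d2\|x-z\|^2$, it also satisfies $|\mathbb EH_j(o)|\le dC^2\sigma^2/2$.

If $o$ and $o'$ are the outcomes before and after a replacement in block $j$, Lemma 1 gives
$$\eta\,e\cdot(\mathbb Eo'-\mathbb Eo)\ge\mathbb EH_j(o')-\mathbb EH_j(o)-2\varepsilon/\gamma.$$
The $H_j$ terms telescope within each block. Summing over all agents and using (13),
$$e\cdot\big(z-y(\theta)\big)\le2C\eta+\frac{mdC^2\sigma^2}\eta+\frac{2N\varepsilon}{\gamma\eta}.$$
Each term on the right is at most $\sigma/(300m)$. As $e$ was arbitrary, $\|y(\theta)-z\|\le\sigma/(100m)\le dw/(48m)$. Lemma 4 now proves the claim. $\square$

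Combining the preceding results determines the optimal order.

**Theorem 4.** Fix $0<\alpha\le\frac13$ and $C\ge\sqrt2$. There is $c_{\alpha,C}>0$ such that, for all $n\ge2$, $N\ge6$, $\alpha N\le k\le N/3$, $0<\mu\le L$ and $\sigma>0$,
$$c_{\alpha,C}\,\frac{(L-\mu)^2}{L+\mu}\cdot\frac{\sigma^2}N\ \le\ \inf_\Gamma\varepsilon_\Gamma(\sigma)\ \le\ 9\,\frac{(L-\mu)^2}{L+\mu}\cdot\frac{\sigma^2}N.$$
The infimum may be taken over either the $(k,C)$-resilient or the weakly $(k,C)$-resilient mechanisms. Mechanism 1 satisfies the upper bound for all $\sigma$ at once.

**Proof.** The lower bound is trivial if $L=\mu$. Otherwise it follows from Theorem 3, since $m\le1+1/\alpha$. For the upper bound, apply Theorem 1 with $C_0\le\sqrt2$ and $M\ge N/6$. $\square$

**Remark 3.** Suppose that the payments are removed from Mechanism 1, and that all minimisers lie within $\sigma$ of the origin. In the notation of Theorem 1, $(b_{N-k}-b_k)^2\le\frac2k\sum_lb_l^2$, so $\operatorname{diam}B\le\sigma\sqrt{2N/k}/(M+1)$. By convexity, the gain is at most $L\|o-a_i\|\operatorname{diam}B$, which is $O(L\sigma^2/N)$ in the setting of Theorem 4. In that setting, once $L\ge2\mu$, payments improve the best worst-case gain by at most a factor depending on $\alpha$ and $C$.

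### 4.4 Exactly truthful mechanisms

For exact truthfulness, much weaker forms of resilience already fail.

**Theorem 5.** Let $N\ge3$. The following are equivalent.

1. Either $n=1$ or $L=\mu$.
2. Some truthful mechanism outputs $z$ almost surely whenever $N-1$ reports are minimised at a common point $z$.
3. For some $r>0$ and $\beta<\infty$, some truthful mechanism satisfies $\mathbb E\|o-z\|\le\beta$ whenever $N-1$ reports have minimisers within $r$ of a point $z$.

**Proof.** Under statement 1, each cost is a sum of single-peaked functions of the coordinates. Take the coordinatewise lower median of the minimisers, with no payments. This is truthful, since an agent can only move a coordinate away from its own preferred value (Moulin, 1980). Each coordinate lies in the range of any $N-1$ reported values, which gives statements 2 and 3.

Now let $n\ge2$ and $L>\mu$, and consider a truthful mechanism. Use the family (7) with $k=1$, $m=N$ and $d=\delta/2$.

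We first show that $y$ is bounded on bounded sets. Let $\|\theta_i\|\le A$ for all $i$. Replace $\theta_i$ by a point $\theta_i'\in\{(\pm2A,0),(0,\pm2A)\}$ with $y(\theta)\cdot\theta_i'\ge\sqrt2A\|y(\theta)\|$. Lemma 1 gives
$$(\sqrt2-1)A\|y(\theta)\|\le y(\theta)\cdot(\theta_i'-\theta_i)\le y(\theta')\cdot(\theta_i'-\theta_i)\le3A\|y(\theta')\|.$$
Thus $\|y(\theta)\|\le8\|y(\theta')\|$. After $N$ replacements we reach one of $4^N$ fixed profiles, which proves boundedness. It now suffices to establish (10), since (11) contradicts truthfulness.

Under statement 3, take $\eta=r/2$ and choose $w$ with $dw/(48N)\ge\beta$. Lemma 3 gives (10).

Under statement 2, fix any $w>0$. Let $\tau\in\partial R$, $z=z(\tau)$ and $\theta\in\Theta_\tau$. Let $N-1$ agreeing agents report
$$g_i(x)=f_i^\tau(x)-\tfrac{\gamma d}2\|x-z\|^2,$$
and let the remaining agent report its cost from (7). Each $g_i$ lies in $\mathcal V$ and is minimised at $z$, so the outcome is $z$ almost surely.

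Replace the $g_i$ by $f_i^{\theta_i}$ one at a time. Let $s$ and $s'$ be the values of $(\mathbb E\|o-z\|^2)^{1/2}$ before and after a replacement. Lemma 1 gives
$$\tfrac d2\big(s'^2-s^2\big)\le(\theta_i-\tau)\cdot(\mathbb Eo'-\mathbb Eo)\le\eta(s+s').$$
Hence $s'\le s+2\eta/d$, and at the end $\|y(\theta)-z\|\le2N\eta/d$. Taking $\eta=d^2w/(96N^2)$ gives (10). $\square$

## 5. Illustrative Example

We compute a profitable lie in Mechanism 1. Let $n=2$, and give agent 1 the cost
$$f_1(x)=\frac\gamma2\Big[(x_1-\sigma)^2+2\delta(x_1-\sigma)x_2+x_2^2\Big].$$
Its Hessian has eigenvalues $\mu$ and $L$. Among the other agents, $k$ have minimiser $(0,\sigma)$, $k$ have minimiser $(0,-\sigma)$, and $M$ have minimiser $0$. Under truthful reporting, $o=o_{-1}=0$.

Agent 1 cannot move the first coordinate. It can obtain any outcome $(0,t)$ with $|t|\le\sigma/(M+1)$, at total cost
$$\frac\gamma2\big[\sigma^2-2\delta\sigma t+(M+1)t^2\big].$$
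A best message is $(\sigma,\delta\sigma)$, which gains $\Lambda\sigma^2/(2(M+1))$. The agent compensates for being ignored in one coordinate by misreporting the other.

For $\mu=1$, $L=3$, $N=100$ and $k=25$, this gain is $\sigma^2/200$, against the bound $\sigma^2/196$ from (3). VCG would remove the gain entirely, but would let one faulty agent select any outcome.

## 6. Future Work and Conclusion

Three questions remain. The optimal order for $k=o(N)$ is open. The numerical constants in the lower bounds are small and have not been optimised. The hard costs (7) are not quadratic, so the proofs do not settle the case where all costs are quadratic with different Hessians.

For smooth strongly convex costs with $L>\mu$ and at least two decision variables, no payment rule makes a resilient algorithm truthful. When a fixed fraction of the agents, at most one third, must be tolerated with a fixed resilience constant $C\ge\sqrt2$, the least worst-case incentive to lie has order $(L-\mu)^2\sigma^2/(LN)$. A trimmed mean with quadratic payments attains it.
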